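# The Price of Not Rolling Dice: Logarithmic Terms in the ε-Entropy of Ellipsoids and Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov $\epsilon$-entropy of a compact ellipsoid in Hilbert space is determined by an explicit formula, to within $O(\log\log n+\log\Lambda)$ bits. Here $n$ is the number of degrees of freedom at accuracy $\epsilon$, and $\Lambda$ measures how abruptly this number changes near $\epsilon$. The parameter $\Lambda$ is bounded for bandlimited signals at a fixed signal to noise ratio above one, and for semi-axes of power-law or geometric decay. For any fixed ellipsoid it is at most $\log^2(2n)$ outside a set of radii of finite logarithmic measure. The entropy of the least favorable random source, compressed with failure probability $\delta\le 1/2$, is determined to the same accuracy. For fixed $\delta$, and up to the stated error, the deterministic guarantee costs $\log n$ more bits than the stochastic one. For bandlimited signals, this yields the second term of both entropies in closed form.

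## I. Introduction

Shannon measured the information in a source by the number of bits needed to reproduce its typical outputs [1]. Kolmogorov and Tikhomirov measured the information in a class of functions by the number of bits needed to reproduce every one of its members [2]. The two definitions often give the same leading term.

Lim and Franceschetti [3] developed this comparison for bandlimited signals of bounded energy. They showed that the $\epsilon$-entropy per unit time has the form of Shannon's rate distortion function, and they proposed looking for deterministic water-filling formulas under other constraints. Their work raises a natural question: how far does the agreement between the two theories extend, and what does it cost to give up probability? We answer this question for compression under quadratic constraints.

### A. Entropy and ellipsoids

Signals of bounded energy, seen through a compact linear system, form an ellipsoid. A volume argument bounds its $\epsilon$-entropy from below by a water-filling sum over the semi-axes, as in Mityagin [4]. This sum is known to be asymptotically correct under broad conditions, by work of Donoho [5], Dumer, Pinsker and Prelov [6], [7], and Graf and Luschgy [8]. Allard and Bölcskei [9]–[11] and Allard [12] obtained finer expansions. To our knowledge, none of these results reaches the terms of order $\log n$, where $n$ is the number of degrees of freedom. We show that this is the order at which the two theories separate.

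### B. Covering most signals and covering all of them

If a random codebook misses each signal with probability one half, about $n\log n$ independent copies of it will miss none. This idea goes back to Rogers [13], [14]. The harder question is whether a carefully designed codebook can avoid the extra factor.

For coverings of the whole of $\mathbb R^n$, Coxeter, Few and Rogers [15] proved that a factor of order $n$ is necessary. At a fixed signal to noise ratio, however, almost all the volume of the signals' space lies very close to a curved boundary, and their theorem does not apply. For the sphere, Jones and McPartlon [16] obtained a weaker factor for large caps. We prove that the factor $n$ is necessary for ellipsoids, up to a power of the parameter $\Lambda$, and we identify the quantity that it multiplies.

Section II describes the results, and Section III gives the definitions and the approach. Section IV contains applications, and Section V the precise statements and proofs. The Appendix discusses earlier bounds and the remaining error terms.

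## II. Description of the results

### A. Ellipsoids

Consider an ellipsoid with semi-axes $\sigma_1\ge\sigma_2\ge\cdots$ tending to zero, and a radius $0<\epsilon<\sigma_1$. Let $n(r)$ be the number of semi-axes larger than $r$, and put

$$
a_i=\frac{\sigma_i}{\epsilon},\qquad n=n(\epsilon),\qquad \Pi_k=a_1\cdots a_k,\qquad \Pi=\Pi_n,
$$

with $\Pi_0=1$. The water-filling sum is $\log\Pi$. The quantity that governs the entropy is

$$
F=\Pi\,(\sqrt U+W),\qquad U=\sum_{i\le n}a_i^{-2},\qquad W=\frac1\Pi\sum_{k\ge0}\Pi_k . \tag{1}
$$

The term $\sqrt U$ accounts for the part of each ball that is wasted outside the ellipsoid. The term $W$ accounts for semi-axes of length very close to $\epsilon$.

Call $\Lambda\ge2$ *admissible* if

$$
n(\epsilon e^{-1/\Lambda})\le\Lambda\; n(\epsilon e^{1/\Lambda}). \tag{2}
$$

Every sufficiently large $\Lambda$ is admissible. We show that, for any admissible $\Lambda$, the least number $L_\epsilon$ of $\epsilon$-balls covering the ellipsoid satisfies

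$$
\Lambda^{-C}\,nF\;\le\;L_\epsilon\;\le\;\Lambda^{C}\,n\log(2n)\,F, \tag{3}
$$

where $C$ is an absolute constant.

Now let the signal be random, with the least favorable distribution on the ellipsoid, and allow the error to exceed $\epsilon$ with probability $\delta$. For all $0\le\delta\le1/2$, the number of bits required is

$$
H_\epsilon^\delta=\log F+\log\min\Big\{n,\ln\frac1\delta\Big\}+O\big(\log(\Lambda\log 2n)\big). \tag{4}
$$

A fixed $\delta>0$ is Shannon's setting, and $\delta=0$ is Kolmogorov's. Up to the error term, the price of passing from one to the other is the logarithm of the number of degrees of freedom.

### B. Bandlimited signals

Take signals of energy at most $E$ and spectrum in $[-\Omega,\Omega]$, observed for a time $T$. Let $N_0=\Omega T/\pi$, and fix the signal to noise ratio $S=E/\epsilon^2>1$. The entropy theorem of [3] states that $H_\epsilon=N_0\log\sqrt S+o(N_0)$. We obtain

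$$
H_\epsilon=N_0\log\sqrt S+\Big(\frac32+\kappa(S)\Big)\log N_0+o(\log N_0), \tag{5}
$$

where

$$
\kappa(S)=\frac{\ln^2S}{4\pi^2}+\frac1{2\pi^2}\sum_{k\ge1}\frac{1}{k^2S^{k}}-\frac1{12}. \tag{6}
$$

For a fixed failure probability $0<\delta\le1/2$, the same expansion holds with $1/2$ in place of $3/2$.

### C. Summary

Table I evaluates (4) in four cases where $\Lambda$ is bounded. Each entry is accurate to $O(\log\log n)$.

**Table I. Bits required beyond the water-filling sum $\log\Pi$**

| Class | Stochastic, fixed $\delta$ | Deterministic |
|---|---|---|
| Bandlimited, fixed $S>1$ | $\frac12\log n$ | $\frac32\log n$ |
| $\sigma_i=i^{-\alpha}$, fixed $\alpha>0$ | $\frac12\log n$ | $\frac32\log n$ |
| $\sigma_i=2^{-i}$ | $0$ | $\log n$ |
| $n$ semi-axes $2\epsilon$ and $n$ semi-axes $\epsilon$ | $\log n$ | $2\log n$ |

## III. The signals' space

### A. Ellipsoids and degrees of freedom

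We work in the real space $\ell^2$ with norm $|\cdot|$, and write $\log$ for the base two logarithm. The signals form the set

$$
\mathcal E=\Big\{(\sigma_iy_i)_{i\ge1}:\ \sum_i y_i^2\le1\Big\}.
$$

Zero semi-axes are allowed. The Kolmogorov $k$-width of $\mathcal E$ is $\sigma_{k+1}$. Hence $n(\epsilon)$ is the number of degrees of freedom at level $\epsilon$ in the sense of [3].

### B. Bandlimited functions

Fix a symmetric spectrum made of $b$ disjoint closed intervals of positive lengths adding up to $2\Omega$. The low-pass case is $b=1$. Restricted to $[-T/2,T/2]$, the signals with this spectrum and with energy at most $E$ form an ellipsoid with $\sigma_i=\sqrt{E\lambda_i}$. The numbers $\lambda_i\in(0,1)$ are the eigenvalues of the time and frequency limiting operator.

We use the following results of Landau and Widom [17]. As $N_0\to\infty$,

$$
\sum_i\lambda_i=N_0,\qquad \sum_i\lambda_i(1-\lambda_i)=\Big(\frac b{\pi^2}+o(1)\Big)\ln N_0, \tag{7}
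$$

and, for each fixed $t\in(0,1)$,

$$
\#\{i:\lambda_i>t\}=N_0+\Big(\frac b{\pi^2}\ln\frac{1-t}t+o(1)\Big)\ln N_0. \tag{8}
$$

### C. $\epsilon$-entropy and $(\epsilon,\delta)$-entropy

Let $L_\epsilon$ be the least number of closed $\epsilon$-balls covering $\mathcal E$, and let $H_\epsilon=\log L_\epsilon$. Since $\mathcal E$ is closed and convex, requiring the centers to lie in $\mathcal E$ makes no difference.

Let $L_\epsilon^\delta$ be the least $M$ such that, for every Borel probability measure on $\mathcal E$, some $M$ closed $\epsilon$-balls cover a set of probability at least $1-\delta$. Put $H_\epsilon^\delta=\log L_\epsilon^\delta$. This is a fixed-length, worst-source relative of the entropy of Posner, Rodemich and Rumsey [18]. Taking a measure of full support shows that $L_\epsilon^0=L_\epsilon$.

### D. Technical approach

For the upper bounds we draw centers from the Gaussian law of reverse water-filling. One water level does not serve all signals, so we mix over levels. Signals that require an unusual level lie in a smaller ellipsoid and can be covered more cheaply.

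For the lower bound, we start from a random signal and move away from the codewords, while keeping the nearest ones at equal distances. Each such codeword uses up one direction of motion, so of the order of $n$ codewords are needed to stop the escape. The idea of freezing the tight constraints comes from the walk of Lovett and Meka [19], and was applied to spherical caps in [16]. We express it as a maximum principle, which can be averaged against Gaussian measures adapted to any ellipsoid.

## IV. Applications

*Linear systems.* The image of an energy ball under a compact linear operator is an ellipsoid, with semi-axes proportional to the singular values. Formula (4) is therefore a deterministic reverse water-filling formula for filtered signals and radiated fields. It needs neither time invariance nor a long observation interval. Multi-band signals are treated in Theorem 5.

*Smooth functions.* Let $\sigma_i=i^{-\alpha}$, as for a Sobolev class, and put $x=\epsilon^{-1/\alpha}$. For small $\epsilon$, a constant $\Lambda$ depending on $\alpha$ is admissible. Both $n$ and $U$ are of order $x$, and $W=O(\sqrt x)$ by Lemma 1 below. Stirling's formula applied to $\Pi=(x^n/n!)^\alpha$ gives

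$$
H_\epsilon=\alpha x\log e+\frac{3-\alpha}2\log x+O(\log\log x).
$$

*Analytic functions.* Let $\sigma_i=2^{-i}$ and $x=\log(1/\epsilon)$. For small $\epsilon$ we may take $\Lambda=2$, and $U$ and $W$ are bounded. Hence

$$
H_\epsilon=\tfrac12x(x-1)+\log x+O(\log\log x).
$$

## V. The proofs

We rescale so that $\epsilon=1$ and fix an admissible $\Lambda$. The letters $C$ and $c$ denote positive absolute constants, except where $c$ is declared to be a center. We write $X\lesssim Y$ for $X\le\Lambda^CY$. We say that $n$ is *large* if $n\ge\Lambda^{C_0}$, for a sufficiently large absolute constant $C_0$. We often use the bound $e^{-n/\Lambda^C}\lesssim n^{-2}$.

For a signal $x=(a_iy_i)\in\mathcal E$, put

$$
d_i=\max\{0,1-a_i^{-2}\},\qquad D=\sum_i d_i=n-U,\qquad Q(x)=\sum_i d_iy_i^2 .
$$

Let $m=n(e^{-1/\Lambda})$, and call the index $i$ *strong* if $a_i>e^{1/\Lambda}$. By (2), we have $n\le m\le\Lambda n$, and there are at least $m/\Lambda$ strong indices. Each of them has $d_i\ge1/\Lambda$.

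Projecting on the first $n$ coordinates and comparing volumes gives

$$
L_\epsilon\ge\Pi. \tag{9}
$$

A *fractional covering* of a set is a finite measure that gives mass at least one to the closed unit ball about each point of the set. A sum of fractional coverings is a fractional covering of the union.

We need five lemmas. The first describes the parameters, the next two construct fractional coverings, and the last two serve the lower bound.

Let $p(\alpha)=\#\{i:|\ln a_i|\le\alpha\}$. Let $w$ be the largest positive integer with $p(1/w)\ge w$, or zero if there is none. Thus $p(\alpha)\le w$ whenever $\alpha\le1/(w+1)$. Put

$$
\omega=\sqrt U+w+1,\qquad \zeta=\frac1{4\Lambda n}.
$$

**Lemma 1.** *(a) We have $(w+1)/e\le W\le3(w+1)$ and $w\le\max\{\Lambda,m\}$. In particular, $c\,\Pi\omega\le F\le C\,\Pi\omega$.*

*(b) If the radius is changed from $1$ to $e^{\pm\zeta}$, then $2\Lambda$ is admissible, and the corresponding value of $m$ does not increase. The numbers $\Pi$, $\omega$ and $n$ change by factors of at most $e$, $C$ and $\Lambda$, respectively.*

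*Proof.* (a) The sequence $\Pi_k$ increases up to $k=n$ and does not increase afterwards. By the definition of $w$, at least $w+1$ of its terms are at least $\Pi/e$. On the other hand, at most $w$ of the ratios $a_k=\Pi_k/\Pi_{k-1}$ satisfy $|\ln a_k|\le1/(w+1)$. Hence

$$
W\le w+1+2\sum_{j\ge1}e^{-j/(w+1)}\le3(w+1).
$$

If $w>\Lambda$, every index counted by $p(1/w)$ is at most $m$, so $w\le m$.

(b) Denote the new values by primes. The claims on admissibility, $m$ and $n$ follow from $\zeta\le1/(2\Lambda)$. The claim on $\Pi$ follows from $\zeta m\le1$. By (a), $\zeta\le1/(w+1)$ and $\zeta\le1/(w'+1)$. Therefore $w'\ge\lfloor w/2\rfloor$ and $U'\le2U+w$. The same inequalities hold with primed and unprimed values exchanged. ∎

In the next two lemmas the semi-axes need not be ordered, and (2) is not used.

**Lemma 2.** *There is an absolute constant $D_0$ with the following property. Suppose that $D\ge D_0$ and $0<q_1\le q_2\le1$, and let $v=\min\{1,(1-q_1)/q_1\}$. Then the set $\{x\in\mathcal E:q_1\le Q(x)\le q_2\}$ has a fractional covering of mass at most*

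$$
C\,\Pi\Big(D\ln\frac{q_2}{q_1}+\sqrt U+\sqrt{vD}\Big),
$$

*supported on the span of the coordinates with $a_i>1$.*

*Proof.* All sums run over the $n$ coordinates with $a_i>1$. The other coordinates satisfy $x_i^2\le y_i^2$. Thus a center $c$ is within distance one of $x$ whenever $\sum(x_i-c_i)^2\le\sum y_i^2$.

Let $P_\tau$ be the law of independent coordinates $c_i\sim N(0,\tau(a_i^2-1))$. Define

$$
\nu_0=\int_0^\infty P_\tau\,\frac{d\tau}\tau,\qquad \chi(c)=\sum\frac{c_i^2}{a_i^2-1}.
$$

By scaling,

$$
\nu_0\{\chi_1\le\chi\le\chi_2\}=\ln(\chi_2/\chi_1). \tag{10}
$$

Fix $x$ in the given set, write $Q=Q(x)$, and let $X=\tau^{-1}\sum[(x_i-c_i)^2-y_i^2]$. Completing squares shows that $\Pi e^{-X/2}\,dP_\tau$ is the law of

$$
c_i=d_ix_i+\sqrt{\tau d_i}\,\xi_i,
$$

where $\xi$ is a standard Gaussian vector. Put

$$
z=\sqrt{Q/\tau},\qquad Y_1=\sum d_i\xi_i^2,\qquad Y_2=\sum\frac{\xi_i^2}{a_i^2},\qquad \beta=\frac1{\sqrt Q}\sum\frac{\sqrt{d_i}\,y_i\xi_i}{a_i}.
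$$

In these variables,

$$
X=Y_1-2\beta z-z^2,\qquad \frac\chi Q=1+\frac{2\beta}z+\frac{Y_2}{z^2}.
$$

The variance of $\beta$ is $Q^{-1}\sum d_i(1-d_i)y_i^2\le v$. By Chebyshev's inequality, with probability at least $1/2$,

$$
|Y_1-D|\le4\sqrt D,\qquad |Y_2-U|\le4\sqrt U,\qquad|\beta|\le2\sqrt v .
$$

Fix such a $\xi$. The values $z>0$ with $-1\le X\le0$ form an interval of length at least $c/\sqrt D$, on which $z=\sqrt D+O(1)$. This interval has measure at least $c/D$ for $d\tau/\tau$. On it, using $n=D+U$,

$$
\Big|\frac{\chi D}{Qn}-1\Big|\le C\,\frac{\sqrt{vD}+\sqrt U+U/\sqrt D}{n}.
$$

The right side is at most $C/\sqrt D$, and it is also at most $C(\sqrt U+\sqrt{vD})/D$. If $D_0$ is large enough, it follows that

$$
\frac nD\,q_1e^{-h}\le\chi\le\frac nD\,q_2e^{h},\qquad h=C\,\frac{\sqrt U+\sqrt{vD}}D .
$$

The restriction of $\nu_0$ to this shell therefore gives mass at least $c/(D\Pi)$ to the unit ball about $x$. Multiplying it by $CD\Pi$ and using (10) completes the proof. ∎

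**Lemma 3.** *Let $k\ge1$, and suppose that at most $k$ semi-axes exceed $e^{-1/k}$. Then $\mathcal E$ has a fractional covering of mass at most $Ck^2\Pi$, supported on the span of the corresponding coordinates.*

*Proof.* Multiply all semi-axes by $e^{1/k}$, and adjoin $\lceil2D_0\rceil$ new semi-axes of length $2$. The new ellipsoid has $D\ge D_0$ and at most $Ck$ semi-axes above one. Its product is at most $C\Pi$.

A point $x\in\mathcal E$ now has $\sum y_i^2\le e^{-2/k}$. Give it one new coordinate with $y_0^2=1-e^{-2/k}$. The resulting point lies in the new ellipsoid and has $Q\ge c/k$. Apply Lemma 2 with $q_1=c/k$ and $q_2=1$, and project the centers back. ∎

**Lemma 4.** *Let $G_1,\dots,G_n$ be independent Gaussian variables with arbitrary means and with variances in $[1/6,1/2]$. For every interval $I$ of length one,*

$$
\mathbb P\Big(\sum_{i\le n}\frac{G_i^2}{a_i^2}\in I,\ \ \sum_{i\le n}\frac{G_i^2}{a_i^4}\ge\frac U4\Big)\le\frac C{\sqrt{1+U}} .
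$$

*Proof.* We may assume $U\ge1$. Call the two sums $Y$ and $R$. A direct computation gives $\operatorname{Var}Y\ge\mathbb ER/3$ and $\operatorname{Var}R\le2\,\mathbb ER$. If $\mathbb ER<U/8$, Chebyshev's inequality bounds the probability by $16/U$.

Otherwise $\operatorname{Var}Y\ge U/24$. Each term of $Y$ has the form $\gamma(\xi+\mu)^2$, with $\xi$ standard Gaussian and $\gamma\le1/2$. For $|t|\le1$, its characteristic function has modulus

$$
(1+4\gamma^2t^2)^{-1/4}\exp\Big(-\frac{2\gamma^2\mu^2t^2}{1+4\gamma^2t^2}\Big)\le\exp\Big(-\frac{t^2}4(2\gamma^2+4\gamma^2\mu^2)\Big).
$$

Thus $|\mathbb Ee^{itY}|\le\exp(-t^2\operatorname{Var}Y/4)$. The claim follows from Esseen's inequality [20], which states that $\mathbb P(Y\in I)\le C\int_{-1}^1|\mathbb Ee^{itY}|\,dt$. ∎

The last lemma is the source of the factor $n$. It uses the function

$$
\psi(u)=\log(1+e^u),
$$

which is smooth, increasing and convex, with $\psi(0)=1$ and $\psi(u)\ge\max\{u,0\}$.

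**Lemma 5.** *Let $J\subset\{1,\dots,n\}$ have $k\ge1$ elements. On $\mathbb R^J$ put $\ell(x)=\sum_Jx_i^2/a_i^2$, and let $U_J=\sum_Ja_i^{-2}$ and $D_J=k-U_J$. Consider finitely many functions*

$$
g_j(x)=|x-c_j|^2-\ell(x)+b_j,\qquad c_j\in\mathbb R^J,\quad b_j\in\mathbb R,
$$

*such that $\min_jg_j(x)\le\rho-\ell(x)$ whenever $\ell(x)\le\rho$. If $\ell(x_0)+U_J/2\le\rho$, then for every real $\theta_0$,*

$$
\theta_0+\ell(x_0)+\frac{k-1}2-\rho\le\sum_j\Big[\psi(\theta_0-g_j(x_0))+\int_0^{1/2}\mathbb E\,\psi\big(\theta_0+rD_J-g_j(x_0+\sqrt r\,\xi)\big)\,dr\Big], \tag{11}
$$

*where $\xi$ is a standard Gaussian vector in $\mathbb R^J$.*

*Proof.* For $0\le t\le1/2$, define

$$
V_j(x,\theta,t)=\int_0^{1/2-t}\mathbb E\,\psi\big(\theta+rD_J-g_j(x+\sqrt r\,\xi)\big)\,dr .
$$

The derivatives of $\psi$ are bounded, so the derivatives of $V_j$ used below exist and are continuous. Let $\mathsf D=\operatorname{diag}(d_i)_{i\in J}$, so that $\nabla^2g_j=2\mathsf D$. The matrix

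$$
\mathsf H_j=\tfrac12\nabla_x^2V_j+(\partial_\theta V_j)\,\mathsf D
$$

is an integral of the matrices $\frac12\psi''\,\nabla g_j\nabla g_j^{\mathsf T}$, so it is positive semidefinite. The heat equation gives

$$
\partial_tV_j+\operatorname{tr}\mathsf H_j=-\psi(\theta-g_j(x)). \tag{12}
$$

Let $\theta_1=\min\{\theta_0,\min_jg_j(x_0)\}$, and fix $\eta>0$. Maximize

$$
\Phi(x,\theta,t)=\theta+\ell(x)-(k-1-\eta)t-\sum_jV_j(x,\theta,t)
$$

over the compact set

$$
0\le t\le\tfrac12,\qquad \ell(x)\le\ell(x_0)+tU_J,\qquad\theta_1\le\theta\le\min_jg_j(x).
$$

This set contains $(x_0,\theta_1,0)$. We claim that every maximizer has $t=1/2$.

Suppose that $(x,\theta,t)$ is a maximizer with $t<1/2$. Increasing $t$ alone is feasible, so $\partial_t\Phi\le0$. Call $j$ *active* if $g_j(x)=\theta$, and let $A$ be the number of active indices. Let $\mathcal H$ be the subspace orthogonal to $\nabla\ell(x)$ and to the gradients of the active functions. Its dimension is at least $k-1-A$.

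For a unit vector $e\in\mathcal H$ and small $s$, both points

$$
\Big(x\pm se,\ \ \theta+s^2e^{\mathsf T}\mathsf De,\ \ t+s^2\,\frac{\ell(e)}{U_J}\Big)
$$

are feasible. Average $\Phi$ over these two points and expand to order $s^2$. Since $e^{\mathsf T}\mathsf De+\ell(e)=1$, maximality gives

$$
1-\sum_je^{\mathsf T}\mathsf H_je+\frac{\ell(e)}{U_J}\,\partial_t\Phi\le0 .
$$

Sum over an orthonormal basis of $\mathcal H$. The coefficients $\ell(e)/U_J$ add up to at most one. Since $\partial_t\Phi\le0$ and each $\mathsf H_j$ is positive semidefinite, we obtain

$$
\dim\mathcal H-\sum_j\operatorname{tr}\mathsf H_j+\partial_t\Phi\le0 .
$$

This also holds when $\mathcal H=\{0\}$. By (12), the left side equals

$$
\dim\mathcal H-(k-1)+\eta+\sum_j\psi(\theta-g_j(x)).
$$

Each active index contributes one to the last sum, so this expression is at least $\eta$. The contradiction proves the claim.

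At $t=1/2$ we have $V_j=0$ and $\ell(x)\le\rho$. The hypothesis then gives $\theta+\ell(x)\le\rho$. Comparing with the point $(x_0,\theta_1,0)$ yields

$$
\theta_1+\ell(x_0)-\sum_jV_j(x_0,\theta_1,0)\le\rho-\frac{k-1-\eta}2 .
$$

Finally, $V_j$ increases with $\theta$, and $\theta_0-\theta_1\le\sum_j\psi(\theta_0-g_j(x_0))$. Letting $\eta\to0$ proves (11). ∎

### A. Main theorems for ellipsoids

In Theorems 1–3, $\mathcal E$ is any compact ellipsoid, $0<\epsilon<\sigma_1$, and $\Lambda$ is any number admissible in the sense of (2).

**Theorem 1.** *With $\epsilon=1$, the ellipsoid $\mathcal E$ has a fractional covering of mass at most $\Lambda^CF$, supported on the span of the first $m$ coordinates.*

*Proof.* If $n$ is not large, apply Lemma 3 with $k=\Lambda n$. Assume from now on that $n$ is large. We split $\mathcal E$ according to the value of $Q$. Primes denote the parameters of an auxiliary ellipsoid $\mathcal E'$.

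*Small values of $Q$.* Let $\beta=1/(2\Lambda^2)$ and $q_*=1/(8\Lambda^3)$. If $Q(x)\le q_*$, then

$$
\sum_iy_i^2(1-\beta+4\Lambda d_i)\le1 .
$$

Hence $x$ lies in the ellipsoid with semi-axes $a_i'=a_i(1-\beta+4\Lambda d_i)^{-1/2}$. We have $a_i'\le e^\beta a_i$ for all $i$, and $a_i'\le a_i/2$ for strong $i$. Therefore

$$
\ln\Pi'\le\ln\Pi+\beta m-\frac m{\Lambda^2}\le\ln\Pi-\frac n{2\Lambda^2}.
$$

Lemma 3 with $k=2\Lambda n$ covers these signals with mass $\lesssim\Pi$.

*The other values of $Q$.* Let $q_0=D/n\ge\Lambda^{-2}$. For each integer $j\ge0$ and each choice of sign, consider the slice of $\mathcal E$ on which

$$
Q\ge q_*,\qquad j\omega\le\pm n(Q-q_0)\le(j+1)\omega .
$$

Suppose that the slice is not empty. Then $q=q_0\pm j\omega/n$ belongs to $[0,1]$. Put

$$
\alpha=\frac{q_*}{12\omega},\qquad h_i=\pm\alpha(q-d_i),\qquad a_i'=a_i(1+h_i)^{-1/2}.
$$

On the slice, $\sum y_i^2(1+h_i)\le1\pm\alpha(q-Q)\le1$. Thus the slice lies in $\mathcal E'$.

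We first estimate $\Pi'$. We have $|\ln a_i'-\ln a_i|\le\alpha$, so at most $p(\alpha)\le w$ semi-axes cross the level one. Moreover,

$$
\sum_{i\le n}h_i=\alpha j\omega,\qquad \sum_{i\le n}h_i^2=\alpha^2\Big[\sum_{i\le n}(d_i-q_0)^2+n(q-q_0)^2\Big]\le\alpha^2(U+j\omega).
$$

Using $\ln(1+h)\ge h-h^2$ for $|h|\le1/4$, we get

$$
\ln\frac{\Pi'}\Pi\le-\frac{\alpha j\omega}2+\frac{\alpha^2(U+j\omega)}2+\alpha w\le1-\frac{q_*j}{48}. \tag{13}
$$

We also have $U'\le2U+w$ and $n/(2\Lambda^2)\le D'\le m$. In particular, $D'\ge D_0$.

Next we locate $Q'(x)=\sum y_i^2(1+h_i)d_i'$. Since $|d_i'-d_i|\le2|h_i|$,

$$
|Q'-Q|\le3\sum_iy_i^2|h_i|\le3\alpha\min\{1,\ (1-q)+(1-Q)\}.
$$

Both $1-q$ and $1-Q$ are at most $(U+(j+1)\omega)/n$, and $U\le\omega^2$. It follows that on the slice

$$
Q'\ge\frac{q_*}2,\qquad |Q'-q_0|\le\eta,\qquad\text{where }\eta=\frac{2(j+1)\omega}n .
$$

Apply Lemma 2 to $\mathcal E'$, with $q_1=\max\{q_*/2,q_0-\eta\}$ and $q_2=\min\{1,q_0+\eta\}$. Here $\ln(q_2/q_1)\lesssim\eta$ and $v\lesssim U/n+\eta$. By (13), the slice has a fractional covering of mass

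$$
\lesssim\ \Pi\,\omega\,(j+1)\,e^{-q_*j/48}.
$$

Summing over all slices gives mass $\lesssim\Pi\omega\lesssim F$. Every measure used is supported on the first $m$ coordinates. ∎

**Theorem 2.** *There is an absolute constant $C$ such that*

$$
\Lambda^{-C}\,nF\le L_\epsilon\le\Lambda^C\,n\log(2n)\,F .
$$

*Proof. Lower bound.* If $n$ is not large, then $n\omega\lesssim1$, and (9) suffices. Let $n$ be large, and let $M$ unit balls with centers $c_j$ cover $\mathcal E$. By Lemma 1, it is enough to prove

$$
\text{(A)}\quad M\gtrsim n\Pi\sqrt{1+U},\qquad\qquad\text{(B)}\quad M\gtrsim n\Pi w\quad\text{if }w>\Lambda .
$$

We treat both cases together.

- In case (A), let $Z=\emptyset$ and $\lambda_0=1$.
- In case (B), let $Z$ be a set of $w$ indices with $|\ln a_i|\le1/w$, and let $\lambda_0=w/6$.

Put $J=\{1,\dots,n\}\setminus Z$, and use the notation of Lemma 5. The set $J$ contains all strong indices. Hence

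$$
k\ge\frac n\Lambda,\qquad D_J\ge D_2:=\sum_Jd_i^2\ge\frac n{\Lambda^3},\qquad\prod_Ja_i\ge\frac\Pi e .
$$

*Step 1: starting points.* Let $G\in\mathbb R^J$ have independent coordinates $G_i\sim N(0,a_i^2-\frac12)$. For $s>0$, put $\lambda=s^2-\ell(G)-U_J/2$. Let $\mathcal A$ be the set of pairs $(s,G)$ such that

$$
0\le\lambda\le\lambda_0,\qquad \frac k2\le\ell(G)+\frac{U_J}2\le2k,\qquad\sum_J\frac{G_i^2}{a_i^4}\ge\frac{U_J}4 .
$$

By Chebyshev's inequality, the second condition fails with probability at most $8/k$. The sum in the third condition has mean at least $U_J/2$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, that condition holds with probability at least $1/12$. Since $\lambda_0\le\Lambda n$,

$$
\int_0^\infty\mathbb P\big((s,G)\in\mathcal A\big)\frac{ds}s\ge c\ln\Big(1+\frac{\lambda_0}{2k}\Big)\gtrsim\frac{\lambda_0}n. \tag{14}
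$$

Only the interval $\mathcal S=\{s>0:k/2\le s^2\le2k+\lambda_0\}$ contributes, and $\int_{\mathcal S}ds/s\lesssim1$.

*Step 2: an inequality at each starting point.* Fix $(s,G)\in\mathcal A$. The balls of radius $s$ centered at $sc_j$ cover $s\mathcal E$. Write $c_j^J$ and $c_j^Z$ for the projections of $c_j$.

In case (A), the hypothesis of Lemma 5 holds with centers $sc_j^J$, with $b_j=0$ and with $\rho=s^2$.

In case (B), fix the coordinates in $Z$ to be $z_i=\pm a_i\sqrt{\lambda/w}$, with independent uniform signs. The hypothesis then holds with

$$
b_j=|z-sc_j^Z|^2-\lambda,\qquad\rho=s^2-\lambda .
$$

Here $z_i^2\le1/2$ and $|z|^2\ge\lambda-1$. The inequality $\cosh t\le e^{t^2/2}$ therefore gives $\mathbb Ee^{-b_j}\le e$. By concavity of the logarithm,

$$
\mathbb E\,\psi(t-b_j)\le\psi(t+1)\qquad\text{for all real }t.
$$

Apply (11) with $x_0=G$ and $\theta_0=3-D_J/2$. Its left side is $\frac52-(\rho-\ell(G)-U_J/2)$, which is at least one in both cases. In case (B), average over the signs. We obtain

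$$
1\le\sum_j\Big[\Psi_0(s,G;c_j^J)+\int_0^{1/2}\Psi_r(s,G;c_j^J)\,dr\Big], \tag{15}
$$

where, for a center $c\in\mathbb R^J$ and with $u=\frac12-r$,

$$
\Psi_r(s,G;c)=\mathbb E_\xi\,\psi\big(4-uD_J-g(G+\sqrt r\,\xi)\big),\qquad g(x)=|x-sc|^2-\ell(x).
$$

*Step 3: the contribution of one center.* Fix a center $c$ and a value of $r$. We bound

$$
I_r=\int_{\mathcal S}\mathbb E\big[\Psi_r(s,G;c)\,\mathbf 1_{\mathcal A}(s,G)\big]\frac{ds}s .
$$

Let $X=G+\sqrt r\,\xi$, whose coordinates have variances $a_i^2-u$. Let $\pi_r$ be the supremum of $\mathbb P((s,G)\in\mathcal A\mid X=x)$ over $s$ and $x$. Put $v=4-uD_J$ and $\phi(t)=e^{-t/2}\psi(t)$, so that $\phi(t)\le Ce^{-|t|/4}$. Then

$$
I_r\le\pi_r\,e^{v/2}\int_{\mathcal S}\mathbb E\big[e^{-g(X)/2}\phi(v-g(X))\big]\frac{ds}s .
$$

Define

$$
p_i=1+\frac u{a_i^2(a_i^2-u)}\in[1,\,1+a_i^{-2}].
$$

After completing squares, the law of $X$ weighted by $e^{-g/2}$ is a multiple of the law of

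$$
\tilde X_i=\frac{sc_i}{p_i}+\frac{\xi_i'}{\sqrt{p_i}},
$$

where $\xi'$ is a standard Gaussian vector. The multiple is

$$
\prod_J(a_i^2-ud_i)^{-1/2}\exp\Big(-\frac{s^2c_i^2}2\Big(1-\frac1{p_i}\Big)\Big)\le\frac e\Pi\prod_J\big(1-ud_i(1-d_i)\big)^{-1/2}.
$$

For $u\le1/2$, the inequality $-\ln(1-t)\le t/(1-t)$ gives

$$
-ud_i-\ln\big(1-ud_i(1-d_i)\big)\le-ud_i^2/2 .
$$

Consequently,

$$
I_r\le\frac{C\pi_r}\Pi\,e^{-uD_2/4}\;\mathbb E\int_{\mathcal S}\phi\big(v-f(s)\big)\frac{ds}s,\qquad f(s)=g(\tilde X). \tag{16}
$$

For fixed $\xi'$, the function $f$ is a polynomial in $s$ of degree at most two. Its coefficient of $s^2$ is

$$
\sum_J\frac{c_i^2}{p_i^2}\big[(p_i-1)^2-a_i^{-2}\big]\le0 .
$$

Thus $f$ is concave, and $-sf'(s)\ge f(0)-f(s)$.

The variable $f(0)=\sum_Jd_i\xi_i'^2/p_i$ has mean at least $D_J/2$ and variance at most $2D_J$. The event $f(0)<D_J/4$ therefore has probability at most $32/D_J$. Outside this event we split the integral in (16) in two.

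- Where $f(s)\le f(0)/2$, the function $f$ is decreasing and $ds/s\le8\,|df|/D_J$. This part is at most $C/D_J$.
- Where $f(s)>f(0)/2$, the integrand $\phi(v-f(s))$ is at most $Ce^{-D_J/32}$, because $v\le4$.

Since $\phi$ is bounded and $\int_{\mathcal S}ds/s\lesssim1$, we conclude that

$$
I_r\lesssim\frac{\pi_r}{n\Pi}\,e^{-uD_2/4}. \tag{17}
$$

*Step 4: conclusion.* For $r\ge1/4$, the coordinates of $G$ given $X$ are independent Gaussian variables, with variances

$$
\Big(\frac1r+\frac1{a_i^2-1/2}\Big)^{-1}\in\Big[\frac16,\frac12\Big].
$$

In case (A), Lemma 4 gives $\pi_r\le\pi_*$ for these $r$, with $\pi_*=C/\sqrt{1+U}$. In case (B), take $\pi_*=1$. For $r<1/4$, the exponential in (17) is $\lesssim n^{-2}$. Hence, uniformly in the center,

$$
I_0+\int_0^{1/2}I_r\,dr\lesssim\frac{\pi_*}{n^2\Pi}.
$$

Integrating (15) over $\mathcal A$ and using (14) gives $M\gtrsim n\Pi\lambda_0/\pi_*$. This proves (A) and (B).

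*Upper bound.* We follow Rogers [13] in choosing centers at random and then repairing the gaps. By Theorem 1 and Lemma 1(b), there is a measure $\nu$ on $\mathbb R^m$, of mass $\mu\lesssim F$, that gives mass at least one to the ball of radius $e^{-\zeta}\le1-\zeta/2$ about each signal.

The distance from $x$ to a center $c\in\mathbb R^m$ equals the distance in $\mathbb R^{m+1}$ from

$$
\tilde x=\big(x_1,\dots,x_m,\,|(x_i)_{i>m}|\big)
$$

to $(c,0)$. The points $\tilde x$ lie in the ellipsoid with semi-axes $\max\{a_i,1\}$, for $i\le m$, and $1$. This ellipsoid contains the unit ball. By comparing volumes, any subset of it has a $\zeta/2$-net made of at most

$$
\Pi(1+4/\zeta)^{m+1}=\Pi e^{t-2} \tag{18}
$$

of its own points. Equation (18) defines $t$, and $t\lesssim n\log(2n)$.

Take such a net for the points $\tilde x$, and draw $\lceil t\mu\rceil$ independent centers from $\nu/\mu$. The expected number of net points with no center within distance $1-\zeta/2$ is at most $\Pi$. Fix an outcome with at most $\Pi$ such points. For each of them, add a center in $\mathbb R^m$ within that distance, which exists by the property of $\nu$. The unit balls about all these centers cover $\mathcal E$. Thus

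$$
L_\epsilon\le\lceil t\mu\rceil+\Pi\lesssim n\log(2n)\,F. \qquad∎
$$

**Theorem 3.** *Let $0<\delta\le1/2$ and $\Delta=\min\{n,\ln(1/\delta)\}$. There is an absolute constant $C$ such that*

$$
\frac{\Delta F}{\Lambda^C\log(2n)}\le L_\epsilon^\delta\le\Lambda^CF\,\min\Big\{\ln\frac1\delta,\ n\log(2n)\Big\}.
$$

*Together with Theorem 2, this proves (4).*

*Proof. Lower bound.* Let $\mathcal E_m$ be the section of $\mathcal E$ by the first $m$ coordinates. It has the same $n$, $\Pi$ and $U$, and $\Lambda$ remains admissible. It also has the same $w$ when $w>\Lambda$. Let $L'$ be its covering number at radius $e^\zeta$. Theorem 2, Lemma 1 and (9) give

$$
L'\gtrsim nF,\qquad L'\ge\Pi/e .
$$

Take a $\zeta/2$-net of $\mathcal E_m$ whose size is at most (18). Apply the definition of $L_\epsilon^\delta$ to the uniform distribution on the net, remove the covered points, and repeat. After $r=\lceil t/\ln(1/\delta)\rceil$ rounds, at most $\Pi/e^2\le L'/2$ points remain.

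Make each remaining point a center, and enlarge all radii to $e^\zeta$. The resulting balls cover $\mathcal E_m$, so $rL_\epsilon^\delta\ge L'/2$. Since $r\lesssim n\log(2n)/\Delta$, the bound follows.

*Upper bound.* Let $\nu$ be the measure of Theorem 1, and let $\mu$ be its mass. Draw $\lceil\mu\ln(1/\delta)\rceil$ independent centers from $\nu/\mu$. Each signal is missed with probability at most $\delta$. By Fubini's theorem, every source has a realization of the codebook that misses a set of probability at most $\delta$. The other term in the minimum comes from $L_\epsilon^\delta\le L_\epsilon$. ∎

**Theorem 4.** *For every infinite-dimensional compact ellipsoid there is a set $\mathcal X\subset(0,\sigma_1)$, with $\int_{\mathcal X}d\epsilon/\epsilon<\infty$, such that*

$$
H_\epsilon^\delta=\log F+\log\min\{n,\ln(1/\delta)\}+O(\log\log 2n)
$$

*for all $\epsilon\in(0,\sigma_1)\setminus\mathcal X$ and all $0\le\delta\le1/2$. The implied constant is absolute.*

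*Proof.* We use the argument of Borel's growth lemma. For $j\ge1$, let $t_j=\inf\{t:n(e^{-t})\ge2^j\}$. Let $\mathcal X$ consist of the radii $e^{-t}<\sigma_1$ for which $t\le t_1$, or $|t-t_j|\le j^{-2}$ for some $j$. Its logarithmic measure is finite.

Any other radius $e^{-t}$ has $t_j<t<t_{j+1}$ for some $j\ge1$. Take $\Lambda=(j+1)^2$. Both counts in (2) then lie in $[2^j,2^{j+1})$, so $\Lambda$ is admissible. Since $\Lambda\le\log^2(2n)$, Theorems 2 and 3 give the result. ∎

### B. Main theorem for bandlimited signals

**Theorem 5.** *Fix $S=E/\epsilon^2>1$, $0<\delta\le1/2$, and a spectrum made of $b$ intervals as in Section III-B. As $N_0\to\infty$,*

$$
H_\epsilon=\log\Pi+\tfrac32\log N_0+O(\log\log N_0),
$$

$$
H_\epsilon^\delta=\log\Pi+\tfrac12\log N_0+O(\log\log N_0),
$$

*and, with $\kappa$ as in (6),*

$$
\log\Pi=N_0\log\sqrt S+b\,\kappa(S)\log N_0+o(\log N_0).
$$

*Proof.* Here $a_i=\sqrt{S\lambda_i}$. Fix $\Lambda\ge2$ with $e^{2/\Lambda}<S$. By (8), both counts in (2) are $N_0+O(\log N_0)$, so $\Lambda$ is admissible for large $N_0$. The same formula gives $n=N_0+O(\log N_0)$ and

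$$
w\le\max\{\Lambda,\,p(1/\Lambda)\}=O(\log N_0).
$$

Since $n/S\le U\le n$, we have $\log F=\log\Pi+\frac12\log N_0+O(1)$. The first two statements now follow from Theorems 2 and 3.

For the third, let $f(t)=\frac12\max\{0,\ln(St)\}$, so that $\ln\Pi=\sum_i f(\lambda_i)$. Consider the measures

$$
\frac{\pi^2}{b\ln N_0}\sum_i\lambda_i(1-\lambda_i)\,\delta_{\lambda_i},
$$

where $\delta_\lambda$ is a unit mass at $\lambda$. By (8), they converge to Lebesgue measure on compact subintervals of $(0,1)$. By (7), their total mass tends to one. They therefore converge weakly on $[0,1]$.

The function $h(t)=(f(t)-tf(1))/(t(1-t))$ extends continuously to $[0,1]$. Using $\sum_i\lambda_i=N_0$, we obtain

$$
\ln\Pi=N_0f(1)+\frac{b\ln N_0}{\pi^2}\Big(\int_0^1h(t)\,dt+o(1)\Big).
$$

Integration by parts gives

$$
\int_0^1h(t)\,dt=\frac12\int_{1/S}^1\ln\frac{1-t}t\,\frac{dt}t=\frac{\ln^2S}4+\frac12\sum_{k\ge1}\frac1{k^2S^k}-\frac{\pi^2}{12}=\pi^2\kappa(S). \qquad∎
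$$

## Appendix

### A. Comparison with the bounds for a ball

Consider a ball of radius $R\epsilon$ in $\mathbb R^n$, with $R$ bounded away from one. Then $\Lambda$ and $W$ are bounded and $U=n/R^2$. Theorem 2 determines the covering number as

$$
n\,R^n\Big(1+\frac{\sqrt n}R\Big),
$$

up to a factor $O(\log n)$.

Upper bounds for this case are due to Rogers [14], and they were sharpened by Böröczky and Wintsche [21]. The proof in [3] encloses the signals in a ball and applies Rogers' bound, whose polynomial factor is of order $n^{5/2}$. This is enough for the entropy per unit time. The second term in (5) also requires the shape of the ellipsoid and a lower bound beyond volume comparison.

### B. What remains in the error term

We have not removed the factor $\log(2n)$ in (3). For a ball with $R\to\infty$, the ratio $L_\epsilon/R^n$ tends to the least density of a covering of $\mathbb R^n$ by equal balls. That density lies between constant multiples of $n$ and $n\log n$ [13], [15], and its order is a long-standing open problem [22]. Matching bounds in (3) would settle it.

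Some dependence on $\Lambda$ is necessary. Take $\epsilon=1$ and a ball of radius $1+n^{-2}$ in $\mathbb R^n$, with $n\ge3$. Then $nF$ is of order $n^2$. Yet the $2n$ unit balls centered on the coordinate axes at distance $1/\sqrt n$ from the origin cover it, since the nearest of these centers to $x$ is at squared distance at most $|x|^2-2|x|/n+1/n\le1$.
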